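# The minimax horizon dependence of policy optimization with general parametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the sample complexity of finding an $\epsilon$-optimal policy, given a general smooth policy class, grows with the effective horizon $H=1/(1-\gamma)$. For Fisher-non-degenerate policies with small compatible approximation error, the minimax rate is $\widetilde\Theta(H^4\epsilon^{-2})$. This improves the known $\widetilde O(H^6\epsilon^{-2})$ bound and shows that the tabular rate $H^3\epsilon^{-2}$ cannot be reached. Under weak gradient domination with constant $\mu$, the minimax rate is $\widetilde\Theta(H^{9/2}\mu^{-3}\epsilon^{-2})$. Our algorithms use only on-policy trajectories, while our lower bounds hold for every algorithm with a generative model. We impose both conditions only on a superlevel set of the return. Some restriction of this kind is necessary: imposed on the whole parameter space, either condition makes every parameter optimal up to the bias term.

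## 1 Introduction

Global guarantees for policy gradient (PG) with a general parametrization usually rest on one of two conditions. The first is Fisher non-degeneracy together with a small compatible approximation error (FI) (Liu et al., 2020; Ding et al., 2022). The second is relaxed weak gradient domination (WGD) (Yuan et al., 2022), which follows from the first.

The dependence on the accuracy is now understood. The rate $\epsilon^{-2}$ is attained by Fatkhullin et al. (2023) and Mondal and Aggarwal (2024), and Cesani et al. (2026) give a lower bound of this order. The dependence on the horizon has remained open. Under FI, the best bound we know of is $H^6\epsilon^{-2}$, while the usual benchmark is the tabular rate $H^3\epsilon^{-2}$ (Azar et al., 2013).

We settle this question for both conditions (Table 1). Our starting point is an idea from the analysis of vanilla PG by Yuan et al. (2022). The score functions along a trajectory are orthogonal, so the gradient estimator has second moment $O(H^3)$ and the return is $O(H^2)$-smooth. Put differently, one trajectory resolves the parameter at scale $H^{-1/2}$.

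Our first contribution is a natural gradient method whose leading cost involves only this second moment. Our second contribution is a pair of lower bounds that hide information at scale $H^{-1/2}$. Together they show that the customary reduction from FI to WGD must lose a factor $\sqrt H$.

**Table 1.** Transitions needed to reach the global optimum up to $\epsilon$ plus the bias. Constants of the policy class are omitted.

| Setting | Reference (ours in bold) | Bound | Remarks |
|---|---|---|---|
| FI | Mondal and Aggarwal (2024) | $\widetilde O(H^6\epsilon^{-2})$ | Also depends on an initial KL divergence |
| FI | **Thm. 3.1** | $\widetilde O(H^4\epsilon^{-2})$ | No KL term |
| FI | **Thm. 4.1** | $\widetilde\Omega(H^4\epsilon^{-2})$ | Any algorithm |
| WGD | Yuan et al. (2022) | $\widetilde O(H^6\mu^{-4}\epsilon^{-3})$ | Vanilla PG |
| WGD | Cesani et al. (2026) | $\Omega(\epsilon^{-2})$ | Tight in $\epsilon$ |
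| WGD | **Thm. 3.2** | $\widetilde O(H^{9/2}\mu^{-3}\epsilon^{-2})$ | Hessian-aided PG |
| WGD | **Thm. 4.2** | $\widetilde\Omega(H^{9/2}\mu^{-3}\epsilon^{-2})$ | Any algorithm |

## 2 Preliminaries

**Markov decision process (MDP).** Rewards lie in $[-1,1]$, and the discount factor $\gamma$ satisfies $H=1/(1-\gamma)\ge2$. For a fixed initial distribution, $J(\pi)$ is the expected discounted return and $\nu^\pi$ is the normalized discounted state-action occupancy. We write $\pi^*$ for an optimal policy, with return $J^*$ and occupancy $\nu^*$. A sample is one transition. The letters $c,C$ denote positive absolute constants.

**Policy gradient.** For a class $\{\pi_\theta:\theta\in\mathbb R^D\}$, let $J(\theta)$, $\nu_\theta$ and $A^\theta$ be the return, occupancy and advantage function of $\pi_\theta$. The score is $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a\mid s)$, and the Fisher matrix is $F(\theta)=\mathbb E_{\nu_\theta}[\psi_\theta\psi_\theta^\top]$.

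**Assumption 2.1 (LS).** Everywhere, $\|\psi_\theta\|\le G$ and $\|\nabla_\theta\psi_\theta\|\le B$. We set $\Gamma=G^2+B$.

For a trajectory with rewards $\mathcal R_i$, let $S_i=\sum_{j\le i}\psi_\theta(s_j,a_j)$. The GPOMDP estimator $\hat g=\sum_{i<h}\gamma^i\mathcal R_iS_i$ is unbiased for the gradient of the $h$-step return $J_h$.

**Lemma 2.2** (Yuan et al., 2022, Lemmas 4.2, 4.4, 4.5 and D.1). Under LS, with $\sigma=GH^{3/2}$,
$$\mathbb E\|\hat g\|^2\le\sigma^2,\quad \|\nabla J\|\le\sigma,\quad \|\nabla^2J\|\le\Gamma H^2,\quad \|\nabla J-\nabla J_h\|\le GH\sqrt{H+h}\,\gamma^h .$$

**Conditions for global convergence.** Given an initial parameter $\theta_0$ and an accuracy $\epsilon\in(0,H]$, let
$$\Theta_0=\{\theta:J(\theta)\ge J(\theta_0)-\epsilon\}.$$

**Assumption 2.3 (FI).** For every $\theta\in\Theta_0$, we have $F(\theta)\succeq\mu_FI$ and
$$\mathbb E_{\nu^*}\Big[\big(A^\theta-H^{-1}\langle F(\theta)^{-1}\nabla J(\theta),\psi_\theta\rangle\big)^2\Big]\le\epsilon_{\rm bias}.$$
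We set $b=H\sqrt{\epsilon_{\rm bias}}$ and $\kappa=\Gamma/\mu_F\ge1$.

**Assumption 2.4 (WGD).** There are $\mu>0$ and $b\ge0$ such that $\|\nabla J(\theta)\|\ge\mu(J^*-J(\theta)-b)$ for every $\theta\in\Theta_0$.

The following inequality is standard (Agarwal et al., 2021; Ding et al., 2022).

**Lemma 2.5.** Under LS, the map $z(\theta)=\mathbb E_{\nu^*}[\psi_\theta]$ is $B$-Lipschitz and bounded in norm by $G$. If FI also holds, then on $\Theta_0$,
$$J^*-J(\theta)-b\le\langle F(\theta)^{-1}\nabla J(\theta),z(\theta)\rangle. \tag{1}$$
In particular, FI implies WGD with $\mu=\mu_F/G$.

These conditions are often stated for all $\theta\in\mathbb R^D$. Our upper bounds cover that case, but no lower bound can hold there.

**Proposition 2.6.** If LS holds and either FI or WGD holds on all of $\mathbb R^D$, then $J^*-J(\theta)\le b$ for every $\theta$.

## 3 Upper bounds

Both algorithms end with the same selection step. We perform $O(\log(2/\delta))$ independent runs, estimate the return of $\theta_0$ and of each final iterate to within $\epsilon/4$ by Monte Carlo, and output the candidate $\hat\theta$ with the best estimate. The evaluations take $\widetilde O(H^3\epsilon^{-2})$ samples.

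### 3.1 Fisher-non-degenerate parametrization

By (1), $F^{-1}z$ is an ascent direction. The gradient and the Fisher matrix may change completely over a distance $H^{-1/2}$, but the unknown vector $z$ has a Lipschitz constant independent of $H$. We therefore track $z$ by online learning.

**Algorithm 1.** Set $v_0=0$. For $t=0,\dots,T-1$:

1. Draw $k-1$ independent pairs from $\nu_{\theta_t}$ by rollouts of geometric length. With their scores $\psi_i$, form
$$M_t=G^{-2}\sum_{j=0}^{k-1}\prod_{i=1}^{j}\big(I-G^{-2}\psi_i\psi_i^\top\big).$$
2. Compute $\hat g_t$ from one independent trajectory of length $h$.
3. With $\Pi$ the projection onto the ball of radius $G$, update
$$\theta_{t+1}=\theta_t+\alpha M_tv_t,\qquad v_{t+1}=\Pi(v_t+\beta M_t\hat g_t).$$

**Theorem 3.1.** Suppose that LS and FI hold. With the parameters of App. C.1 and the selection step, Algorithm 1 satisfies $J^*-J(\hat\theta)\le\epsilon+b$ with probability at least $1-\delta$. Its expected number of samples is $\widetilde O(\kappa^4H^4\epsilon^{-2})$.

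### 3.2 Weak gradient domination

Without (1), we re-estimate the gradient each time the iterate has moved by about $H^{-1/2}$. In between, we correct it with the Hessian estimator
$$\widehat{\mathcal H}=\sum_{i<h}\gamma^i\mathcal R_i\,(S_iS_i^\top+\nabla S_i).$$

**Algorithm 2.** For $t=0,\dots,T-1$:

1. If $q$ divides $t$, let $g_t$ be the average of $q^2$ independent copies of $\hat g$ at $\theta_t$.
2. Otherwise, let $g_t$ be $g_{t-1}$ plus the average of $q$ independent copies of $\widehat{\mathcal H}\cdot(\theta_t-\theta_{t-1})$. Each copy is sampled at its own uniform point of the segment $[\theta_{t-1},\theta_t]$.
3. Update $\theta_{t+1}=\theta_t+\alpha g_t/\|g_t\|$, with $0/0=0$.

**Theorem 3.2.** Suppose that LS and WGD hold with $\mu\le1\le\Gamma$. With the parameters of App. C.2 and the selection step, Algorithm 2 satisfies $J^*-J(\hat\theta)\le\epsilon+b$ with probability at least $1-\delta$. It uses $\widetilde O(\Gamma^{3/2}H^{9/2}\mu^{-3}\epsilon^{-2})$ samples.

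## 4 Lower bounds

Here the learner knows the rewards, the policy class and $\theta_0$. It may sample a transition from any state-action pair, and it may output any policy $\hat\pi$, inside or outside the class. We say that a family of MDPs *requires $T$ samples* if every learner using at most $T$ samples has, on some member, $J^*-J(\hat\pi)>2\epsilon$ with probability at least $1/2$.

### 4.1 Fisher-non-degenerate parametrization

**Theorem 4.1.** Let $\epsilon\le cH$, $\ell=\log(H^2/\epsilon)$ and $H\ge C\ell^{16}$. There is a family satisfying LS and FI, with $\kappa=O(\ell^3)$ and $b=O(\epsilon/\ell)$, that requires
$$c\,H^4\epsilon^{-2}\ell^{-14}\quad\text{samples.}$$

The good policies in this family sit at a narrow hidden peak. Away from the peak, its location affects the return by only $\widetilde O(\epsilon/\sqrt H)$. The main difficulty is to make the instance compatible without letting the Fisher matrix, which is easy to estimate, reveal the peak.

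### 4.2 Weak gradient domination

**Theorem 4.2.** Let $\epsilon\le cH$, $\mu\le1$, $\ell=\log(H^2/(\mu\epsilon))$ and $H\ge C\ell^4$. There is a family satisfying LS and WGD, with $\Gamma=O(\ell)$, $b=O(\epsilon/\ell)$ and $F(\theta)=I/3$ for all $\theta$, that requires
$$c\,H^{9/2}\mu^{-3}\epsilon^{-2}\ell^{-3}\quad\text{samples.}$$

Here the learner must solve about $\sqrt H/\mu$ hidden-location problems in succession.

**Remark.** In both families $b\le\epsilon$, so the lower bounds apply to the target $\epsilon+b$ of Section 3. Markov's inequality converts an expected sample budget into a fixed one at the cost of a constant factor. Thus, among bounds polynomial in the constants of the policy class, the optimal horizon exponent is $4$ under FI and $9/2$ under WGD.

## 5 Discussion

A general parametrization costs a factor $H$ over the tabular rate under FI, and a factor $H^{3/2}$ under WGD. Since the second hard family has a constant Fisher matrix, the difference comes from compatibility.

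We have not determined the optimal power of $\kappa$ or of the logarithms. Our hard instances use continuous actions and a small positive bias. Whether $H^4$ remains necessary for finite action sets, or when the initial KL divergence to $\pi^*$ is bounded, is open.

# Appendix

## A Related work

### A.1 Technical contribution compared to Yuan et al. (2022)

That work gives upper bounds for vanilla PG, in which the second moment $H^3$ is multiplied by the smoothness constant $H^2$. It does not study lower bounds or other algorithms. We use its estimates unchanged and extend its orthogonality argument to fourth moments. Our results show that, up to logarithms, the minimax number of trajectories scales with the second moment under FI. Under WGD it scales with the square root of the second moment times the smoothness constant.

### A.2 Algorithms

Choosing increments by online learning is the online-to-non-convex conversion of Cutkosky et al. (2023). The tracking bound we use is due to Zinkevich (2003), and $M_t$ is the Neumann-series estimator of Agarwal et al. (2017). Algorithm 2 is a Hessian-aided form of SPIDER (Fang et al., 2018; Shen et al., 2019), and is close to the method of Fatkhullin et al. (2023).

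*Our contributions.* We apply the conversion in the natural gradient geometry, with the slowly moving comparator $z(\theta)$. This removes the smoothness of $J$ from the leading term. For Algorithm 2, we contribute the horizon dependence and the localization to $\Theta_0$.

### A.3 Lower bounds

Cesani et al. (2026) establish the $\epsilon^{-2}$ barrier under gradient domination. Paczolay et al. (2026) treat stationary points in a black-box model. The $H^4$ bound of Barua and Khodadadian (2026) concerns finite-horizon tabular MDPs with a separate kernel at each step, which is a different source of difficulty. Our waiting states follow Azar et al. (2013). Hidden paths and noisy chains go back to Aldous (1983) and Arjevani et al. (2023).

*Our contributions.* We embed these structures at scale $H^{-1/2}$ using policies that are smooth at scale one, and we enforce compatibility through the state distribution.

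## B Auxiliary lemmas

**Proof of Lemma 2.5.** The measure $\nu^*$ does not depend on $\theta$, so LS gives the bounds on $z$. The performance difference lemma (Kakade and Langford, 2002) states that $J^*-J(\theta)=H\,\mathbb E_{\nu^*}[A^\theta]$. FI and Jensen's inequality then give (1), and Cauchy–Schwarz gives WGD. ∎

**Proof of Proposition 2.6.** By Lemma 2.5, it suffices to treat WGD. We use Ekeland's (1974) argument. Fix $\theta$ and $\lambda>0$. Since $J$ is bounded and continuous, the function $J(\cdot)+\lambda\|\cdot-\theta\|$ has a minimizer $\theta'$. It satisfies $J(\theta')\le J(\theta)$ and $\|\nabla J(\theta')\|\le\lambda$. Hence
$$J^*-J(\theta)\le J^*-J(\theta')\le b+\lambda/\mu.$$
Let $\lambda\to0$. ∎

From now on, $\Delta_t=J^*-J(\theta_t)-b$.

**Lemma B.1.** Let $\Delta_0\ge0$, $\eta\in(0,1]$ and $\eta T\ge\log(8H/\epsilon)$. Suppose that $\Delta_{t+1}\le(1-\eta)\Delta_t+e_t$ whenever $\theta_t\in\Theta_0$. Suppose also that
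$$Z=\max_{0\le i\le j\le T}\sum_{i\le t<j}e_t$$
has mean at most $\epsilon/16$. Then $\Delta_T\le\epsilon/2$ with probability at least $3/4$.

*Proof.* Since $Z\ge0$, we have $Z\le\epsilon/4$ with probability at least $3/4$. Work on this event. If $\theta_0,\dots,\theta_{t-1}\in\Theta_0$, then
$$\Delta_t\le(1-\eta)^t\Delta_0+\sum_{i<t}(1-\eta)^{t-1-i}e_i\le(1-\eta)^t\Delta_0+Z.$$
The last step holds because the weights increase to one, so the weighted sum is a convex combination of suffix sums. Thus $\theta_t\in\Theta_0$, and the induction continues. Finally, $\Delta_0\le2H$ gives the claim. ∎

If $\Delta_0<0$, then $\theta_0$ is already a good candidate. So in either case the selection step turns the conclusion of Lemma B.1 into $J^*-J(\hat\theta)\le\epsilon+b$ with probability at least $1-\delta$.

**Lemma B.2.** Under LS, $\mathbb E\widehat{\mathcal H}=\nabla^2J_h$ and $(\mathbb E\|\widehat{\mathcal H}\|^2)^{1/2}\le3\Gamma H^2$.

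*Proof.* The density of a trajectory up to time $i$ has logarithmic gradient $S_i$. Differentiating it twice gives the first claim. The scores are martingale differences, so $\mathbb E\|S_{i-1}\|^2\le iG^2$. Expanding $(\|S_{i-1}\|^2+2\langle S_{i-1},\psi\rangle+\|\psi\|^2)^2$ gives
$$\mathbb E\|S_i\|^4\le\mathbb E\|S_{i-1}\|^4+10G^2\,\mathbb E\|S_{i-1}\|^2+2G^4.$$
Hence $\mathbb E\|S_i\|^4\le5(i+1)^2G^4$. Minkowski's inequality bounds the norm in the claim by $\sum_i\gamma^i(i+1)(\sqrt5G^2+B)\le3\Gamma H^2$. ∎

**Lemma B.3.** Let $\zeta$ be a random index, $P_\zeta$ a transition kernel and $\mathcal X_\zeta$ a set of state-action pairs. Call a query in $\mathcal X_\zeta$ a *hit*. Suppose that every fixed pair lies in $\mathcal X_\zeta$ with probability at most $\varrho$. Suppose also that there are a fixed kernel $P_0$ and a fixed set $\mathcal Q$ such that
$$\mathrm{KL}\big(P_\zeta(\cdot\mid s,a)\,\|\,P_0(\cdot\mid s,a)\big)\le\iota\,\mathbf 1\{(s,a)\in\mathcal Q\}\qquad\text{for }(s,a)\notin\mathcal X_\zeta .$$
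For a learner with $T$ queries, the probability of making a hit after at most $T_0$ queries in $\mathcal Q$ is at most $T\varrho+\sqrt{T_0\iota/2}$.

*Proof.* Stop the learner before it receives the answer to its $(T_0+1)$-th query in $\mathcal Q$. Replace $P_\zeta$ by $P_0$ on $\mathcal X_\zeta$, which does not change the probability of a hit. By the chain rule, the resulting transcript has divergence at most $T_0\iota$ from the transcript under $P_0$. The latter is independent of $\zeta$, so it contains a hit with probability at most $T\varrho$. Apply Pinsker's inequality for each $\zeta$ and average. ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 3.1

Set $\ell=10\log(10\kappa H^2/\epsilon)$, $h=\lceil H\ell\rceil$, $k=\lceil G^2\ell/\mu_F\rceil$, $m=2\ell/\mu_F$ and $\bar G=G\sqrt{1+Bm\ell}$. Choose
$$T=\lceil C\kappa^3\ell^6H^3\epsilon^{-2}\rceil,\qquad\alpha=\frac{\ell}{T},\qquad\beta=\frac{2\bar G}{m\sigma\sqrt T}.$$
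Write $z_t=z(\theta_t)$, and let $\mathbb E_t$ condition on the past at the start of iteration $t$.

**Bias.** Each factor in $M_t$ is a contraction, so $\|M_t\|\le k/G^2\le m$ always. If $\theta_t\in\Theta_0$, independence gives
$$\bar M_t:=\mathbb E_tM_t=F^{-1}\big(I-(I-F/G^2)^k\big),\qquad F=F(\theta_t).$$
This matrix is symmetric, has norm at most $1/\mu_F$, and lies within $e^{-\ell}/\mu_F$ of $F^{-1}$. Define
$$X_t=\langle\nabla J(\theta_t),M_tv_t\rangle+\langle M_t\hat g_t,z_t-v_t\rangle .$$
By Lemma 2.2, $\mathbb E_tX_t^2\le(3Gm\sigma)^2$ always. For $\theta_t\in\Theta_0$, Lemma 2.2 and (1) give
$$\begin{aligned}
\mathbb E_tX_t&=\langle\bar M_t\nabla J,z_t\rangle+\langle\bar M_t(\nabla J_h-\nabla J),z_t-v_t\rangle\\
&\ge\Delta_t-5\kappa H^{3/2}\sqrt\ell\,e^{-\ell}\ \ge\ \Delta_t-\frac{\epsilon}{32\ell}.
\end{aligned}$$

**One step.** By smoothness,
$$J(\theta_{t+1})\ge J(\theta_t)+\alpha\langle\nabla J(\theta_t),M_tv_t\rangle-\tfrac12\Gamma H^2(\alpha mG)^2.$$
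So the recursion of Lemma B.1 holds with $\eta=\alpha$ and
$$e_t=\alpha\langle M_t\hat g_t,z_t-v_t\rangle+\alpha(\mathbb E_tX_t-X_t)+\frac{\alpha\epsilon}{32\ell}+\tfrac12\Gamma H^2(\alpha mG)^2 .$$

**Tracking.** Since $\|z_t\|\le G$, the projection step gives
$$\langle M_t\hat g_t,z_t-v_t\rangle\le\frac{\|v_t-z_t\|^2-\|v_{t+1}-z_t\|^2}{2\beta}+\frac\beta2m^2\|\hat g_t\|^2 .$$
Moreover $\|z_{t+1}-z_t\|\le B\alpha mG$, so
$$\|v_{t+1}-z_{t+1}\|^2\le\|v_{t+1}-z_t\|^2+4G^2B\alpha m.$$
Telescoping shows that, simultaneously for all intervals $I$,
$$\sum_{t\in I}\langle M_t\hat g_t,z_t-v_t\rangle\le\frac{2\bar G^2}{\beta}+\frac{\beta m^2}2\sum_{t<T}\|\hat g_t\|^2.$$
The right side has mean at most $2\bar Gm\sigma\sqrt T$.

**Conclusion.** By Doob's inequality, the largest interval sum of $\mathbb E_tX_t-X_t$ has mean at most $12Gm\sigma\sqrt T$. Therefore
$$\mathbb EZ\le\frac{14\,\ell\,\bar Gm\sigma}{\sqrt T}+\frac\epsilon{32}+\frac{2\kappa^2\ell^4H^2}{T}.$$
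Since $(\bar Gm\sigma)^2\le12\kappa^3\ell^4H^3$ and $\epsilon\le H$, this is at most $\epsilon/16$ for large $C$. Lemma B.1 applies. Each iteration uses $O(kH+h)=O(\kappa\ell H)$ samples in expectation. ∎

### C.2 Proof of Theorem 3.2

Set $\ell=10\log(10\Gamma H^2/(\mu\epsilon))$, $h=\lceil H\ell\rceil$, $L=3\Gamma H^2$ and $\epsilon_g=\mu\epsilon/(200\ell)$. Choose
$$\alpha=\epsilon_g/L,\qquad q=\lceil\sqrt\Gamma H^{3/2}/\epsilon_g\rceil,\qquad T=\lceil\ell/(\mu\alpha)\rceil .$$

Between refreshes, $g_t-\nabla J_h(\theta_t)$ is a martingale. By Lemmas 2.2 and B.2, its second moment is at most
$$\sigma^2/q^2+q\cdot L^2\alpha^2/q\le2\epsilon_g^2.$$
The truncation error is at most $\epsilon_g/2$, so $\mathbb E\|g_t-\nabla J(\theta_t)\|\le2\epsilon_g$.

We have $\langle\nabla J,g_t/\|g_t\|\rangle\ge\|\nabla J\|-2\|g_t-\nabla J\|$. Smoothness and WGD thus give the recursion of Lemma B.1 with $\eta=\alpha\mu$ and
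$$e_t=2\alpha\|g_t-\nabla J(\theta_t)\|+L\alpha^2\ge0.$$
Hence $\mathbb EZ\le5T\alpha\epsilon_g\le\epsilon/20$, and the lemma applies.

Since $T\ge q$, a run uses at most $3qT=\widetilde O(\Gamma^{3/2}H^{7/2}\mu^{-3}\epsilon^{-2})$ trajectories of length $h$. ∎

## D Proofs of Section 4

Throughout, $H$ and $\ell$ exceed a large absolute constant.

### D.1 A common construction

At state $s$, the policy plays $a=\Phi(s)\theta+\xi\in\mathbb R^D$, where $\xi$ has independent standard logistic coordinates. The score is $\Phi(s)^\top\tanh(\xi/2)$, and its covariance is $\Phi(s)^\top\Phi(s)/3$. We will have $\|\Phi(s)\|^2\le2$, so LS holds with $G^2=2D$ and $B=1$.

The MDP is specified by a Lipschitz function $u:\mathbb R^D\to[0,20]$ and matrices $0\preceq\Sigma(p)\preceq2I$. Let $n=\lceil H\rceil$ and $c_\gamma=\gamma^{n+2}/(1+\gamma)\ge c$. A trajectory passes through four phases.

1. **Start.** From the initial state $s_0$, every action leads to the next phase.
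2. **Recording.** For $n$ steps, the state stores the step count and the sum of the actions. Let $p$ be the average of these $n$ actions.
3. **Waiting.** The state $p$ repeats with probability $\gamma$. Otherwise it moves to $(+,\Sigma(p))$ or $(-,\Sigma(p))$, where the sign has mean $-\epsilon u(p)/(c_\gamma H)$.
4. **Terminal.** Each state $(\pm,\Sigma)$ is absorbing, with reward $\pm1$.

All other rewards are zero. We take $\Phi=\Sigma^{1/2}$ at terminal states and $\Phi=I$ elsewhere. The state space contains every label $0\preceq\Sigma\preceq2I$, so only the transitions depend on $u$ and $\Sigma(\cdot)$.

The terminal states have total occupancy $c_\gamma$. Every policy therefore has return $-\epsilon\,\mathbb E u(p)$. Under $\pi_\theta$, we have $p=\theta+\bar\xi$, where $\bar\xi$ is an average of $n$ noise vectors. Hence
$$J(\theta)=-\epsilon U(\theta),\qquad U(\theta)=\mathbb Eu(\theta+\bar\xi),\qquad\nabla U(\theta)=\mathbb E\nabla u(\theta+\bar\xi). \tag{2}$$

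We will have $d\le D\le3d$ for a large integer $d\le H$. Bernstein's inequality in each coordinate gives
$$\mathbb P(\|\bar\xi\|>\omega)\le e^{-cd},\qquad\omega=d/\sqrt H. \tag{3}$$

Since $\epsilon\le cH$, the sign means lie in $[-1/2,0]$. Changing $u(p)$ by at most $\upsilon$, with $\Sigma(p)$ fixed, thus changes the transition law at $p$ by a divergence of at most
$$C\epsilon^2\upsilon^2/H^3. \tag{4}$$

We append to every learner a rollout of its output policy for $n+2$ steps, and count these steps as queries. They are negligible compared with either budget.

### D.2 Proof of Theorem 4.1

**The instance.** Let $d=\lceil20\ell^3\rceil$, $\theta=(x,y)\in\mathbb R^d\times\mathbb R^{d+1}$ and $\theta_0=0$. Set
$$w=\ell\omega,\qquad r=4\ell w,\qquad\varsigma=\ell^2.$$
Then $\varsigma r=O(\ell^7/\sqrt H)=O(1/\ell)$. Draw $\zeta$ uniformly from $\{\pm1\}^d$, and put $x^*=r\zeta/\sqrt d$ and $\bar\zeta=(\zeta,1)$. With $s=\|x-x^*\|$, define
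$$\varphi(s)=8(1-e^{-s/w})+\varsigma s,\qquad u(x,y)=\min\{20,\ 1/d+\varphi(s)\}.$$
The function $\varphi$ is concave, vanishes at zero, and satisfies
$$\varsigma\le\varphi'\le9/w,\qquad|(\log\varphi')'|\le1/w. \tag{5}$$

We modify the start state. Its action set is $[0,1]^{d+1}$, with policy
$$\pi_\theta(a\mid s_0)=\prod_j\frac{e^{y_j}}{(a_j+e^{y_j}(1-a_j))^2}.$$
This is the law of the coordinatewise sigmoid of $y+\xi$. So LS still holds, and the score covariance is $\mathrm{diag}(0,I/3)$.

The single action $a^*=(\mathbf 1+\bar\zeta)/2$ now returns to $s_0$. Its score is $\psi^*=(0,\bar\zeta)$ for every $\theta$. It has probability zero under $\pi_\theta$, so (2) is unchanged. Since $u\ge1/d$, every optimal policy repeats $a^*$ forever. Thus $J^*=0$, the measure $\nu^*$ is the point mass at $(s_0,a^*)$, and
$$A^\theta(s_0,a^*)=(\gamma-1)J(\theta)=\epsilon U(\theta)/H. \tag{6}$$

It remains to define $\Sigma$. Let
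$$\mathcal K=\{x:|\langle x,x^*\rangle|>r\|x\|/\ell\}.$$
Put $\hat s=s$ on $\mathcal K$, and $\hat s=\sqrt{\|x\|^2+r^2}$ elsewhere. Let $\lambda(s)=\varphi(s)/(s\varphi'(s))$, with $\lambda(0)=1$. Define a $d\times(d+1)$ matrix $Q$ and the label $\Sigma$ by
$$Q(x)=\mathbf 1\{\varsigma\|x\|\le20\}\,\lambda(\hat s)\Big[-\tfrac r{\sqrt d}I_d\ \ \ x\Big],\qquad
\Sigma=I+\frac1{3c_\gamma}\begin{pmatrix}0&Q\\Q^\top&0\end{pmatrix}.$$
Outside $\mathcal K$, this formula does not involve $\zeta$. Yet $Q(x)\bar\zeta=\lambda(\hat s)(x-x^*)$ whenever $\varsigma\|x\|\le20$.

Where $Q\ne0$, we have $\varphi(\hat s)\le29$. By (5),
$$\|Q\|\le\lambda(\hat s)(\hat s+2r)\le(29+18r/w)/\varsigma=O(1/\ell),$$
so $\Sigma$ is a valid label.

For $x\notin\mathcal K$, we have $|s^2-\hat s^2|\le\hat s^2/\ell$, and both $s$ and $\hat s$ exceed $r/2$. On $[r/2,\infty)$ the exponential in $\varphi$ is at most $e^{-2\ell}\le H^{-2}$, so $\varphi'=\varsigma(1+O(1/H))$ there. Together with concavity, this gives, for every $x$,
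$$\lambda(\hat s)=(1+O(1/\ell))\,\lambda(s). \tag{7}$$

**Non-degeneracy.** Let $N=\mathbb E[Q(x+\bar\xi_x)]/3$. The start state has occupancy $1/H$, so
$$3F(\theta)=\begin{pmatrix}\gamma I&N\\N^\top&I\end{pmatrix}.$$
Thus $F\succeq I/6$ everywhere, and $\kappa=O(\ell^3)$.

**Compatibility.** The $x$-component of $F^{-1}\psi^*$ is $-3(\gamma I-NN^\top)^{-1}N\bar\zeta$. The inverse here equals $I+\mathcal E$ with $\|\mathcal E\|=O(1/\ell)$. Let $x_1,x_2$ be independent copies of $x+\bar\xi_x$. Since $u$ does not depend on $y$, (2) gives
$$\langle F^{-1}\nabla J,\psi^*\rangle=\epsilon\,\mathbb E\big\langle\nabla u(x_1),(I+\mathcal E)Q(x_2)\bar\zeta\big\rangle. \tag{8}$$

By (3) and (5), $|U-u|=O(1/\ell)$ everywhere. So $U(\theta_0)=8+O(1/\ell)$, and $u\le10$ on $\Theta_0$.

Fix $\theta\in\Theta_0$, and suppose that $x_1$ and $x_2$ are within $\omega$ of $x$. Then neither the cap in $u$ nor the cutoff in $Q$ is active. Write $x_i-x^*=s_i\mathbf e_i$ with $\|\mathbf e_i\|=1$. By (7), the inner product in (8) equals
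$$\varphi(s_2)\,\frac{\varphi'(s_1)}{\varphi'(s_2)}\,\big(\langle\mathbf e_1,\mathbf e_2\rangle+O(1/\ell)\big).$$
By (5), the ratio is $1+O(\omega/w)=1+O(1/\ell)$. Also $\|\mathbf e_1-\mathbf e_2\|\le4\omega/s_2$ and $\varphi(s_2)\le\min\{11,9s_2/w\}$. The inner product is therefore $u(x_2)+O(1/\ell)$.

On the remaining event, which has probability at most $2e^{-cd}$, the inner product is $O(\sqrt H)$. Its contribution is negligible. Hence (8) equals $\epsilon(U(\theta)+O(1/\ell))$. Comparing with (6) proves FI with $b=O(\epsilon/\ell)$.

**Information.** Let $\mathcal X_\zeta$ consist of $(s_0,a^*)$ and all pairs at waiting states with $x\in\mathcal K$. By Hoeffding's inequality, each fixed pair belongs to it with probability at most $\varrho=2e^{-10\ell}$.

The reference kernel $P_0$ has no loop at $s_0$. It uses $\hat s=\sqrt{\|x\|^2+r^2}$ everywhere, and
$$u_0=\min\{20,\ 1/d+8+\varsigma\|x\|\}.$$
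Outside $\mathcal K$, the labels agree and $|u-u_0|\le\varsigma r+8H^{-2}\le2\varsigma r$. By (4), Lemma B.3 applies with $\mathcal Q$ the set of all pairs and
$$\iota=C\epsilon^2\ell^{14}/H^4.$$
Within the stated budget, which is at most $e^{2\ell}$, a hit has probability at most $1/5$.

Finally, $u\ge7$ outside $\mathcal K$. So the rollout of a policy with $J^*-J(\hat\pi)\le2\epsilon$ makes a hit with probability at least $5/7$. Averaged over $\zeta$, the learner succeeds with probability at most $7/25$. ∎

### D.3 Proof of Theorem 4.2

**The instance.** Let $d=\lceil C_0\ell\rceil$ for a large constant $C_0$. Take $\theta=(\tau,x)\in\mathbb R\times\mathbb R^d$, $\theta_0=0$ and $\Sigma\equiv I$, so that $F\equiv I/3$. Set
$$w=100\omega,\qquad r=8w,\qquad R=20r,\qquad\Lambda=20R.$$
Let $K$ be the largest even integer for which $\varsigma=8/(K\Lambda)$ is at least $100\mu$. Then $\varsigma\le200\mu$ and $K=\Theta(\sqrt H/(\mu\ell))$.

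Draw independent $\zeta_j,\zeta_j'$ uniformly from $\{\pm d^{-1/2}\}^d$. Put $o_0=0$, and $o_j=R\zeta_j'$ for $1\le j\le K$. For $0\le j<K$, *stage $j$* is the interval $\tau\in[j\Lambda,(j+1)\Lambda)$. On its four quarters, define a curve $x^\circ(\tau)$ and a weight $\chi(\tau)$ by linear interpolation:

| Quarter | $x^\circ$ | $\chi$ |
|---|---|---|
| 1 | $o_j$ | $1\to0$ |
| 2 | $o_j\to o_j+r\zeta_j$ | $0$ |
| 3 | $o_j+r\zeta_j$ | $0\to1$ |
| 4 | $o_j+r\zeta_j\to o_{j+1}$ | $1$ |

Extend both as constants outside $[0,K\Lambda]$. The curve has speed at most $1/2$, and it is within $r$ of $o_j$ wherever $\chi<1$.

Let $W_\rho(v)=20\min\{1,(\|v\|/\rho-1)_+\}$. This wall vanishes for $\|v\|\le\rho$ and equals $20$ for $\|v\|\ge2\rho$. Define
$$u=\min\Big\{20,\ \varsigma(K\Lambda-\tau)_++\varsigma\|x-x^\circ\|+\chi W_w(x-x^\circ)+(1-\chi)W_{2r}(x-o_j)\Big\}.$$
The set $\{u<20\}$ is a chain of wide rooms joined by narrow passages, and it lies within distance $5r$ of $x^\circ(\tau)$ for each $\tau$. The function $u$ is $O(\sqrt H)$-Lipschitz with minimum zero, so $J^*=0$. Also $U(\theta_0)\le9$, so $U\le10$ on $\Theta_0$.

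**Gradient domination.** Fix $\theta=(\tau,x)\in\Theta_0$. By Markov's inequality, $u(p)<20$ with probability at least $1/2$. Almost everywhere on $\{u=20\}$, the gradient is zero. We consider points $p=(\tau',x')$ within $\omega$ of $\theta$, in three cases.

*(a) $\|x-x^\circ(\tau)\|\ge w/2$.* Differentiate along the unit vector $\mathbf e$ in the direction of $x-x^\circ(\tau)$. The vector $x'-x^\circ(\tau')$ differs from $x-x^\circ(\tau)$ by at most $2\omega$. So the second term of $u$ has derivative at least $\varsigma/2$, and the third has nonnegative derivative. The fourth term varies only where $\chi<1$ and $\|x'-o_j\|\ge2r$. There $x'-o_j$ differs from $x-x^\circ(\tau)$ by at most $r+2\omega<2r$, so this derivative is nonnegative too. Thus $\partial_{\mathbf e}u(p)\ge\varsigma/2$ when $u(p)<20$.

*(b) $\|x-x^\circ(\tau)\|<w/2$ and $\tau\le K\Lambda-\omega$.* Both walls vanish near $p$. The speed bound gives $-\partial_\tau u(p)\ge\varsigma/2$ when $u(p)<20$.

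In these two cases, (2) and (3) give
$$\|\nabla U(\theta)\|\ge\varsigma/4-O(\sqrt H e^{-cd})\ge\varsigma/5\ge\mu U(\theta).$$

*(c) Otherwise.* Both walls again vanish, and $U(\theta)=O(\varsigma w+e^{-cd})=O(1/\ell)$.

Hence WGD holds with $b=O(\epsilon/\ell)$.

**Information in one stage.** A fixed ball of radius $1/2$ contains $\zeta_j$ with probability at most $e^{-d/8}$. Indeed, any two unit vectors in such a ball have inner product at least $1/2$, and Hoeffding's inequality applies.

Fix $j$, and condition on $o_0,\dots,o_j$ and $\zeta_0,\dots,\zeta_{j-1}$. Let $\mathcal X_j$ consist of the pairs at waiting states $(\tau,x)$ of two kinds:

- $\tau$ is in quarter 3 or 4 of stage $j$, and $\|x-x^\circ(\tau)\|\le2w=r/4$;
- $\tau\ge(j+1)\Lambda$, and $\|x-x^\circ(\tau)\|\le5r=R/4$.

In the first case, some unconditioned sign vector appears in $x^\circ(\tau)$ with coefficient at least $r/2$. In the second, one appears with coefficient at least $R/2$. So each fixed pair lies in $\mathcal X_j$ with probability at most $e^{-d/8}$.

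Define a reference function $u_j$ as follows. It equals $u$ before stage $j$ and $20$ after stage $j$. Within stage $j$, replace $\varsigma\|x-x^\circ\|$ by $\varsigma\|x-o_j\|$, and replace $W_w$ by $20$ in quarters 3 and 4. This function depends only on the conditioned variables. Outside $\mathcal X_j$, it differs from $u$ only in stage $j$, and by at most $\varsigma r$.

Apply Lemma B.3 with $\mathcal Q$ the pairs at waiting states of stage $j$. By (4), we may take $\iota=C\epsilon^2\mu^2\ell^2/H^4$. Let $T_0=\lfloor1/(200\iota)\rfloor$, and allow $KT_0/4\le e^{3\ell}$ queries in total. Let $E_j$ be the event that the learner hits $\mathcal X_j$ and makes at most $T_0$ queries in stage $j$. Then
$$\mathbb P(E_j)\le e^{3\ell-d/8}+1/20\le1/10 .$$

**Summing over stages.** If $J^*-J(\hat\pi)\le2\epsilon$, the final rollout reaches a waiting state with $u<4$ with probability at least $1/2$. Such a state has $\tau>K\Lambda/2$ and is within $5r$ of the curve. It therefore lies in $\mathcal X_j$ for every $j<K/2$. At least $K/4$ of these stages receive at most $T_0$ queries. Consequently,
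$$\frac K8\,\mathbb P\big(J^*-J(\hat\pi)\le2\epsilon\big)\le\sum_{j<K/2}\mathbb P(E_j)\le\frac K{20}.$$
The average success probability is at most $2/5$. Since $KT_0/4=\Omega(H^{9/2}\mu^{-3}\epsilon^{-2}\ell^{-3})$, the theorem follows. ∎
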